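\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}\,}
\begin{document}

\title{\bfseries Critical Noise Strengths for Eliminating Disagreement in Hegselmann-Krause Dynamics through a Single Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise acting on a single agent can bring a divided group to agreement. For the Hegselmann-Krause model on the real line with $n$ agents and confidence threshold $\epsilon$, Su, Chen and Yu proved this for uniform noise of strength at most $\epsilon/(2n)$, neutral or oriented upward, applied to an agent of the lowest cluster. They conjectured that the critical strength is $\epsilon$. We show that the conjecture is true for neutral noise and, for every $n\ge3$, false for oriented noise. Any nonzero i.i.d.\ noise with mean zero and strength at most $\epsilon$ almost surely synchronizes the group in finite time from every initial state, and no stronger noise does. Starting from separated clusters with the noisy agent in the lowest, the time needed has a tail of order $t^{-1/2}$. For oriented noise and $n\ge12$, synchronization is almost sure from all such clustered states if and only if the strength is at most $9\epsilon/(5n-6)$. For $3\le n\le11$ we locate the oriented threshold within a factor of two.
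\end{abstract}

\textbf{Keywords}: Hegselmann-Krause model, critical noise strength, noise-induced consensus, stopping time, opinion dynamics

\section{Introduction}

Bounded confidence models describe how a group can stay divided although its members keep compromising. In the Hegselmann-Krause (HK) model \cite{HK}, each agent moves to the mean of the opinions within distance $\epsilon$ of its own. After finitely many steps the opinions freeze into clusters that no longer interact \cite{BHT}.

Noise can remove this division. The effect appeared in simulations \cite{Mas,Pineda}, and Su, Chen and Hong \cite{SCH} proved it for opinions in $[0,1]$ when all agents are noisy. Su, Chen and Yu \cite{SCY} then considered a much smaller intervention. They started from separated clusters on the real line and perturbed one agent of the lowest cluster by noise uniform on $[-\delta_1,\delta_2]$, where $0\le\delta_1\le\delta_2$. The noise is called neutral if $\delta_1=\delta_2$ and oriented otherwise. Their main theorem gives almost sure $\delta_2$-consensus in finite time for $0<\delta_2\le\epsilon/(2n)$. They conjectured that the conclusion holds up to $\delta_2=\epsilon$ and that this value is critical.

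Later work found critical strengths for two neighboring models. For opinions confined to $[0,1]$, Su, Chen, Yu and Chen \cite{SCYC} showed that the critical strength for one noisy agent is $\epsilon$; their sufficient condition also admits biased noise taking both signs. On the whole line, Su, Guo, Chen and Chen \cite{SGCC} determined the critical amplitude when every agent is noisy. Su, Jiang, Yu and Chen \cite{SJYC} treated that model in higher dimensions and showed that its synchronization time can have infinite mean. These results do not decide the conjecture. In the model of \cite{SCY}, agents that lose contact with the noisy agent stop moving, and no boundary forces it to return to them.

In this paper we settle the conjecture. For neutral noise it is true, and it remains true for every initial state, every choice of the noisy agent and every nonzero mean-zero law. For oriented noise it is false for all $n\ge3$: the noisy agent can leave a small cluster for a large one and drift away with it. We prove that for $n\ge12$ the critical strength, taken over all the initial states allowed in \cite{SCY}, is exactly
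\[
\frac{9\epsilon}{5n-6}.
\]
This is more than $3.6$ times the bound of \cite{SCY}, and it does not depend on the size of the bias. For $3\le n\le11$ we obtain the threshold only within a factor of two. For neutral noise we also show that, from those initial states, the consensus time has a tail of order $t^{-1/2}$, which sharpens the non-integrability statement of \cite{SCY}.

Section \ref{sec:form} sets up the model. Sections \ref{sec:neutral} and \ref{sec:oriented} treat neutral and oriented noise, Section \ref{sec:time} estimates the stopping time, and Section \ref{sec:concl} concludes. Three lemmas are proved in the Appendix.

\section{Preliminaries and Formulation}\label{sec:form}

Let $\V=\{1,\dots,n\}$ with $n\ge2$, and let $\epsilon>0$. For $x\in\mathbb R^n$ the neighbor set of agent $i$ is $\N_i(x)=\{j\in\V:|x_j-x_i|\le\epsilon\}$. We study the system
\begin{equation}\label{model}
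\begin{split}
y_i(t+1)&=\frac1{|\N_i(x(t))|}\sum_{j\in\N_i(x(t))}x_j(t),\\
x_i(t+1)&=y_i(t+1)+I_{\{i=1\}}\xi(t+1),
\end{split}
\end{equation}
where the $\xi(t)$ are independent copies of a random variable $\xi$. Its \emph{strength} $\delta=\operatorname{ess\,sup}|\xi|$ is assumed positive and finite throughout. The noise is \emph{neutral} if $\E\xi=0$. It is \emph{oriented} if $\E\xi>0$ and $\operatorname{ess\,sup}\xi=\delta$. For the uniform laws of \cite{SCY} these terms keep their meaning, and $\delta=\delta_2$.

An initial state is \emph{divisive} if $\V$ is partitioned into $N_c\ge2$ nonempty clusters $\V_1,\dots,\V_{N_c}$ such that
\begin{equation}\label{divisive}
1\in\V_1,\qquad x_i(0)=x_g^*\quad(i\in\V_g),\qquad x_{g+1}^*-x_g^*>\epsilon\quad(g<N_c).
\end{equation}
For $S\subset\V$, write $\bar x_S(t)$ for the mean opinion of $S$ and $d_S(t)=\max_{i,j\in S}|x_i(t)-x_j(t)|$.

\begin{defn}[\cite{SCY}]
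Put $d_\V=\limsup_{t\to\infty}d_\V(t)$. The system reaches \emph{$\phi$-consensus} if $d_\V\le\phi$. It does so \emph{in finite time} if $d_\V(t)\le\phi$ for all sufficiently large $t$.
\end{defn}

We use the following standard properties of the averaging step without further mention.

\begin{prop}[see \cite{BHT}]
If $x_i(t)\le x_j(t)$, then $y_i(t+1)\le y_j(t+1)$. Moreover, $\min x(t)\le y_i(t+1)\le\max x(t)$ and $|y_i(t+1)-x_i(t)|\le\epsilon$.
\end{prop}

Call $S$ a \emph{pack} at time $t$ if $1\in S$, $d_S(t)\le\epsilon$, and no member of $S$ has a neighbor outside $S$. Let $W_t=\xi(1)+\dots+\xi(t)$ and $W_0=0$. If $S$ is a pack at times $s,\dots,t-1$, then induction gives, as in \cite{SCY},
\begin{equation}\label{pack}
\begin{split}
x_i(t)&=\bar x_S(s)+\frac{W_{t-1}-W_s}{|S|}+I_{\{i=1\}}\xi(t),\qquad i\in S,\\
\bar x_S(t)&=\bar x_S(s)+\frac{W_t-W_s}{|S|}.
\end{split}
\end{equation}
Define
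\[
T=\inf\{t\ge0:d_\V(t)\le\epsilon\}.
\]
If $\delta\le\epsilon$, then \eqref{pack} shows that $d_\V(t)=|\xi(t)|$ for all $t>T$. In that case, almost surely (a.s.) on $\{T<\infty\}$, the system reaches $\delta$-consensus in finite time and $d_\V=\delta$.

The theorems are stated for general $\epsilon$. \emph{In all lemmas and proofs we rescale so that $\epsilon=1$.}

\section{$\phi$-consensus under neutral noise}\label{sec:neutral}

The first theorem identifies the noise laws that synchronize the group from every initial state.

\begin{thm}\label{thm:neutral}
Consider the system \eqref{model}.
\begin{enumerate}
\item[(i)] If $\E\xi=0$ and $\delta\le\epsilon$, then from every $x(0)\in\mathbb R^n$ the system a.s.\ reaches $\delta$-consensus in finite time.
\item[(ii)] If $\delta>\epsilon$, then $d_\V=\infty$ a.s.\ for every $x(0)\in\mathbb R^n$.
\item[(iii)] If $\E\xi\ne0$, then $P\{d_\V=\infty\}>0$ for some $x(0)\in\mathbb R^n$.
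\end{enumerate}
\end{thm}

Parts (i) and (ii) contain the neutral case of the conjecture. The argument of \cite{SCY} needs every meeting of two clusters to end in a merger, which is false for strong noise. We allow clusters to split, and we alternate periods of favorable noise with periods of waiting for a random walk. This alternation was used in \cite{SGCC} with all agents noisy, and the idea of treating favorable noise as a control is due to Chen \cite{Chen}. Since we can steer only one agent, we must also select a subgroup that no other agent can disturb while it is being steered.

The proof uses four lemmas.

\begin{lem}\label{lem:push}
Let $\gamma>0$. If $\xi(r)\le-\gamma$ for $s<r\le t$, then $x_1(t)\le\max x(s)-\gamma n^{1-n}(t-s)$. If $\xi(r)\ge\gamma$ for $s<r\le t$, then $x_1(t)\ge\min x(s)+\gamma n^{1-n}(t-s)$.
\end{lem}

\begin{lem}\label{lem:local}
Let $\E\xi=0$ and $\delta\le1$. For each $D>0$ there are an integer $K(D)\ge1$ and a number $p(D)>0$ with the following property. Every system \eqref{model} with at most $n$ agents, including agent $1$, and with initial diameter at most $D$ satisfies $P\{T\le K(D)\}\ge p(D)$.
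\end{lem}

\begin{lem}\label{lem:escape}
Let $\E\xi>0$ and $\delta\le1$. If at time $0$ a pack $S\ne\V$ lies above all other agents, then $d_\V(t)\to\infty$ with positive probability.
\end{lem}

\begin{lem}[{\cite[Section 5.1]{LL}, \cite[XII.7 and XVIII.5]{Feller}}]\label{lem:walk}
If $\E\xi=0$, there are $c_0,C_0>0$, depending only on the law of $\xi$, such that for $t\ge1$ and $L\ge0$,
\[
P\Big\{\max_{r\le t}(\pm W_r)\le L\Big\}\le\frac{C_0(1+L)}{\sqrt t},\qquad
P\Big\{\max_{r\le t}W_r\le0\Big\}\ge\frac{c_0}{\sqrt t}.
\]
\end{lem}

Lemmas \ref{lem:push}--\ref{lem:escape} are proved in the Appendix. Lemma \ref{lem:local} is a counterpart of \cite[Lemma 3.7]{SCYC} for the line. We prove it with a different control rule, which works even for $\xi=\pm1$.

\begin{proof}[Proof of Theorem \ref{thm:neutral}]
(i) Put $R_0=2$, and for $0\le j<n$ put
\[
K_j=K(2R_j),\qquad R_{j+1}=R_j+4K_j+1.
\]
Let $K_*=\max_{j<n}K_j$ and $p=\min_{j<n}p(2R_j)$. We divide time into rounds, the first of which starts at time $0$.

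Suppose a round starts at the stopping time $\sigma$. One of the $n$ disjoint intervals $(R_j,R_{j+1}]$ contains none of the $n-1$ distances $|x_i(\sigma)-x_1(\sigma)|$, $i\ne1$. Take the first such $j$ and set
\[
S=\{i:|x_i(\sigma)-x_1(\sigma)|\le R_j\},\qquad \rho=\sigma+K_j.
\]
At time $\sigma$ the distance from $S$ to any other agent exceeds $4K_j+1$, and each agent moves by at most $2$ per step. Thus $S$ has no outside neighbor up to and including time $\rho$. Call the round \emph{successful} if $S$ is a pack at time $\rho$. By Lemma \ref{lem:local} and \eqref{pack}, this has conditional probability at least $p$ given the history up to $\sigma$.

After an unsuccessful round, the next one starts at $\rho$. After a successful round with $S=\V$ we stop, and then $T\le\rho$. In a successful round with $S\ne\V$ we wait until the first time $\sigma'>\rho$ at which $S$ is not a pack, and start the next round at $\sigma'$.

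We check that this wait is finite. Suppose some agent $o\notin S$ lies above $S$ at time $\rho$; the case of an agent below is symmetric. If $S$ is a pack at time $t$ and $o$ is above it, all neighbors of $o$ lie above $\max_{i\in S}x_i(t)+1$. So $o$ is still above $S$ at time $t+1$. During the wait, the agents outside $S$ average only among themselves, so $x_o(t)\le\max x(\rho)$. By \eqref{pack}, $W_t-W_\rho\le n\,d_\V(\rho)$ for $\rho\le t<\sigma'$. Writing $\mathcal F_\rho$ for the history up to $\rho$, Lemma \ref{lem:walk} gives
\begin{equation}\label{wait}
P\{\sigma'-\rho>t\mid\mathcal F_\rho\}\le C_0\big(1+n\,d_\V(\rho)\big)t^{-1/2},\qquad t\ge1.
\end{equation}
In particular $\sigma'<\infty$ a.s.

By \eqref{pack}, $d_S(\sigma')\le1$, so some member of $S$ has an outside neighbor at time $\sigma'$. This neighbor and all of $S$ are within distance $R_0=2$ of agent $1$. The set selected in the next round therefore strictly contains $S$. Hence an unbroken sequence of successes stops the procedure within $n$ rounds. The total number $J$ of rounds thus satisfies
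\begin{equation}\label{rounds}
P\{J\ge r\}\le(1-p^n)^{\lfloor(r-1)/n\rfloor},\qquad r\ge1.
\end{equation}
There are a.s.\ finitely many rounds, each of finite length, so $T<\infty$ a.s.

(ii) By reflection assume $P\{\xi>1\}>0$. Fix $D>0$ and an integer $M\ge Dn^{n-1}+D+3$. Suppose that $d_\V(s)\le D$ and $\xi(r)>1$ for $s<r\le s+M$. At any time when agent $1$ is not highest, the maximal opinion has not increased from the previous step. By Lemma \ref{lem:push}, agent $1$ must therefore be highest at some time $r$ with $s<r\le s+Dn^{n-1}+1$. Then $y_1(r+1)=\max y(r+1)$, so at time $r+1$ agent $1$ leads all others by more than $1$. Each further step of the run increases this lead by more than $1$, whence $d_\V(s+M)>D$.

Runs of $M$ noise values above $1$ occur infinitely often a.s. So $d_\V(t)>D$ infinitely often a.s., and $D$ was arbitrary.

(iii) By (ii) and reflection we may assume $\delta\le1$ and $\E\xi>0$. Place agent $1$ more than $1$ above all others and apply Lemma \ref{lem:escape} with $S=\{1\}$.
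\end{proof}

\section{$\phi$-consensus under oriented noise}\label{sec:oriented}

In the proof of Theorem \ref{thm:neutral}(iii) the bias points away from the group. For a divisive state and oriented noise it points toward all the other clusters, and the outcome depends on the strength.

\begin{thm}\label{thm:oriented}
Consider the system \eqref{model} with oriented noise.
\begin{enumerate}
\item[(i)] Suppose that $n\ge12$ and $\delta\le9\epsilon/(5n-6)$, or that $n\ge2$ and $\delta\le\epsilon/(n-1)$. Then from every divisive state the system a.s.\ reaches $\delta$-consensus in finite time.
\item[(ii)] Let $\lambda_3=31/46$, $\lambda_4=2/3$, $\lambda_5=1/2$, and $\lambda_n=9/(5n-6)$ for $n\ge6$. If $n\ge3$ and $\delta>\lambda_n\epsilon$, then $P\{d_\V=\infty\}>0$ for some divisive state with two clusters.
\end{enumerate}
In particular, for $n\ge12$, almost sure $\delta$-consensus holds from every divisive state if and only if $\delta\le9\epsilon/(5n-6)$.
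\end{thm}

Part (i) enlarges the range $\delta\le\epsilon/(2n)$ of \cite[Theorem 3.1]{SCY} for every $n$. Since $\lambda_n<1$, part (ii) disproves the oriented case of the conjecture for every $n\ge3$. Near the critical strength a merger can take several steps, and agent $1$ can touch a third cluster on the way. The lemmas below control both effects.

We begin with the one-step computation of \cite{SCY}, in a form that can be iterated. Let $A,B\subset\V\setminus\{1\}$ be disjoint and nonempty, and put
\[
k=|A|+1,\qquad b=|B|,\qquad m=k+b.
\]
Say that agent $1$ \emph{bridges} $A$ and $B$, with parameters $h\ge0$ and $v\in[0,1]$, if the following hold:
\begin{itemize}
\item The neighbor set is $A\cup\{1\}$ for members of $A$, it is $B\cup\{1\}$ for members of $B$, and it is $A\cup B\cup\{1\}$ for agent $1$.
\item The mean of $A\cup\{1\}$ is $x_1-h$, and all members of $B$ have opinion $x_1+v$.
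\end{itemize}

\begin{lem}\label{lem:bridge}
Suppose agent $1$ bridges $A$ and $B$ at time $\tau$. At time $\tau+1$ the sets $A$ and $B$ have common opinions $x_A$ and $x_B$. With $z=y_1(\tau+1)$ and $G=x_B-x_A$,
\begin{equation}\label{bridge}
G=h+\frac{bv}{b+1},\qquad z-x_A=\frac bm(v+h),\qquad x_B-z=\frac{kh}m+\frac{(k-1)bv}{m(b+1)}.
\end{equation}
If $n\ge12$ and $h\le4/n$, then $x_B-z\le1-2/n$.
\end{lem}

\begin{proof}
Translate so that $x_1(\tau)=0$. Then $x_A=-h$, $x_B=bv/(b+1)$ and $z=(bv-kh)/m$, which gives \eqref{bridge}. The integer $j=b+1$ satisfies $(j-3)(j-4)\ge0$, so $j+n/j\ge7$ for $n\ge12$. Hence
\[
\frac{(k-1)b}{m(b+1)}\le\Big(1-\frac jn\Big)\Big(1-\frac1j\Big)=1-\frac{j+n/j-1}n\le1-\frac6n,
\]
and the last assertion follows.
\end{proof}

Note that $x_A\le z\le x_B$. So when $\delta\le1$, agent $1$ is a neighbor of both $A$ and $B$ at time $\tau+1$ as soon as $x_1(\tau+1)-x_A\le1$ and $x_B-x_1(\tau+1)\le1$.

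Fix a divisive state and let $S_g=\V_1\cup\dots\cup\V_g$. Consider a time at which $S_g$ has diameter at most $1$ and all other agents have their initial opinions.
\begin{itemize}
\item The system is in \emph{stage $g$} if $g=N_c$, or if all of $S_g$ lies strictly below $x_{g+1}^*-1$.
\item There is a \emph{$g$-contact} if $g<N_c$, all of $S_g\setminus\{1\}$ lies strictly below $x_{g+1}^*-1$, and $v=x_{g+1}^*-x_1\in[0,1]$.
\end{itemize}
At a $g$-contact we write $k=|S_g|$, $b=|\V_{g+1}|$, $m=k+b$ and $h=x_1-\bar x_{S_g}\ge0$. If $k\ge2$, agent $1$ then bridges $A=S_g\setminus\{1\}$ and $B=\V_{g+1}$. We will use repeatedly that an opinion at most $x_{g+1}^*$ lies more than $1$ below every cluster beyond $\V_{g+1}$.

\begin{lem}\label{lem:merge}
Let $n\ge12$ and $\delta\le2/n$. Suppose that at time $\tau$ there is a $g$-contact with $k\ge3$ and
\begin{equation}\label{cond}
h\le\frac4n,\qquad h\le\frac1n+\frac1{b+1},\qquad \frac bm(1+h)+\delta\le1.
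\end{equation}
Then the system is in stage $g+1$ at time $\tau+1$ or $\tau+2$.
\end{lem}

\begin{proof}
The number $z$ is the mean of $m$ opinions. None exceeds $x_{g+1}^*$, and at least two lie below $x_{g+1}^*-1$. Therefore
\begin{equation}\label{ceiling}
x_1(\tau+1)\le x_{g+1}^*-\frac2m+\delta\le x_{g+1}^*.
\end{equation}
By Lemma \ref{lem:bridge} and \eqref{cond}, both $z-x_A$ and $x_B-z$ are at most $1-\delta$. So agent $1$ is a neighbor of $A$ and $B$ at time $\tau+1$. If $G\le1$, the system is in stage $g+1$.

Suppose $G>1$. From $G\le h+1-1/(b+1)$ and \eqref{cond} we get $G\le1+1/n$ and $b+1>1/h\ge3$. Agent $1$ now lies between $x_A$ and $x_B$ and bridges $A$ and $B$ again. The new parameters are $h'=(1-1/k)u'$ and $v'=G-u'$, where $u'=x_1(\tau+1)-x_A$. Marking the values at time $\tau+2$ by primes, \eqref{bridge} gives
\begin{align*}
G'&=\Big(1-\frac1k\Big)u'+\Big(1-\frac1{b+1}\Big)v'\le\Big(1-\frac1n\Big)G<1,\\
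z'-x_A'&\le\frac bmG\le\frac bm(1+h)\le1-\delta,\\
x_B'-z'&\le\frac{k-1}mG\le\Big(1-\frac3n\Big)\Big(1+\frac1n\Big)\le1-\delta.
\end{align*}
Thus $d_{S_{g+1}}(\tau+2)\le1$. Since $x_A<x_B-1\le x_{g+1}^*-1$, the argument for \eqref{ceiling} also gives $x_1(\tau+2)\le x_{g+1}^*$. The system is in stage $g+1$.
\end{proof}

The critical value comes from the following quantities. For $2\le k<n$ put
\[
f_k(\delta)=\frac{n-k}n\Big(1+\frac{k-1}k\delta\Big)+\delta,\qquad
\kappa_k=\frac{k^2}{(2k-1)n-k(k-1)}.
\]
Then $f_k(\delta)\le1$ if and only if $\delta\le\kappa_k$, and
\begin{equation}\label{kappa}
\kappa_2=\frac4{3n-2},\qquad\kappa_3=\frac9{5n-6},\qquad\kappa_k\ge\frac k{2n}.
\end{equation}
For $n\ge12$ we have $\kappa_3\le2/n$, and hence $\kappa_3\le\kappa_k$ for all $k\ge3$.

\begin{lem}\label{lem:stage}
Let $n$ and $\delta$ be as in Theorem \ref{thm:oriented}(i). Suppose the system is in stage $g<N_c$ at time $\tau-1$ but not at time $\tau$. Then there is a $g$-contact at time $\tau$, and the system is in stage $g+1$ or $g+2$ at some time in $[\tau,\tau+4]$.
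\end{lem}

\begin{proof}
At time $\tau$ the members of $S_g\setminus\{1\}$ are at $\bar x_{S_g}(\tau-1)<x_{g+1}^*-1$, and agent $1$ is at $\bar x_{S_g}(\tau-1)+\xi(\tau)$. Since the stage has ended, there is a $g$-contact with
\[
0<\xi(\tau)\le\delta,\qquad h=\frac{k-1}k\xi(\tau),\qquad v>1-\xi(\tau).
\]
If $k=1$, the system is already in stage $g+1$. Let $k\ge2$. Then $n\ge3$, and $\delta\le2/n$ under either hypothesis. By \eqref{bridge},
\begin{equation}\label{w}
w:=x_1(\tau+1)-x_A\le\frac bm(1+h)+\delta\le f_k(\delta).
\end{equation}
If $g+1<N_c$, then $m\le n-1$, so
\begin{equation}\label{ceiling2}
x_{g+1}^*-z=\frac{k(v+h)}m>\frac{2-\delta}{n-1}\ge\delta,\qquad\text{and hence}\qquad x_1(\tau+1)\le x_{g+1}^*.
\end{equation}

\emph{Case 1: $\delta\le1/(n-1)$.} Here $G\le\delta+b/(b+1)\le1$. By \eqref{kappa}, $\delta\le\kappa_k$, so $w\le1$. Also
\[
x_B-z\le\frac{k-1}m\Big(\delta+\frac b{b+1}\Big)\le1-\frac2n\le1-\delta.
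\]
The system is in stage $g+1$ at time $\tau+1$.

\emph{Case 2: $n\ge12$, $\delta\le\kappa_3$ and $k\ge3$.} The first two conditions in \eqref{cond} follow from $h\le2/n$. The third follows from \eqref{w} and $\delta\le\kappa_k$. So Lemma \ref{lem:merge} applies.

\emph{Case 3: $n\ge12$, $\delta\le\kappa_3$ and $k=2$.} Now $h\le1/n$, so $G\le1$, and Lemma \ref{lem:bridge} gives $x_B-z\le1-\delta$. If $w\le1$, the system is in stage $g+1$ at time $\tau+1$. Otherwise \eqref{w} gives $1<w\le1-2/m+3\delta/2$, whence
\[
m>\frac4{3\delta}\ge\frac{2n}3\ge8,\qquad w\le1+\delta.
\]
At time $\tau+1$ the members of $B$ are neighbors of agent $1$ and of the single member of $A$, while these two are not neighbors. Measured from $x_A$, the values $y_i(\tau+2)$ for $A$, for $B$ and for agent $1$ are, respectively,
\begin{equation}\label{three}
\frac{bG}{b+1}\le\frac{bG+w}{b+2}\le\frac{bG+w}{b+1}.
\end{equation}
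Their range has length $w/(m-1)$, so $d_{S_{g+1}}(\tau+2)\le w/(m-1)+\delta<1$. If $g+1=N_c$ or $x_1(\tau+2)<x_{g+2}^*-1$, the system is in stage $g+1$.

In the remaining situation, \eqref{ceiling2} shows that $y_i(\tau+2)\le x_{g+1}^*$ for all $i\in S_{g+1}$. So there is a $(g+1)$-contact at time $\tau+2$. Its parameters satisfy $\tilde k=m>2n/3$, $\tilde b\le n-m<n/3$ and
\[
\tilde h\le\frac{m-1}m\Big(\frac w{m-1}+\delta\Big)\le\frac1m+\delta\le\frac7{2n}.
\]
This gives the first condition in \eqref{cond}. The second holds because $\tilde b+1\le(n+2)/3\le2n/5$. The left side of the third is at most $\frac13\cdot\frac43+\frac16<1$. By Lemma \ref{lem:merge}, the system is in stage $g+2$ at time $\tau+3$ or $\tau+4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oriented}]
(i) The system starts in stage $1$. In stage $g$ the set $S_g$ is a pack. Since $W_t\to\infty$ a.s., \eqref{pack} shows that no stage $g<N_c$ lasts forever. By Lemma \ref{lem:stage}, stage $N_c$ is reached, so $T<\infty$ a.s.

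(ii) By Theorem \ref{thm:neutral}(ii) we may assume $\delta\le1$. Let $0<\theta<\delta$. Put $k$ agents, including agent $1$, at $0$, and put the other $n-k$ at $1+\delta-\theta$. With positive probability $\xi(1),\xi(2),\xi(3)\in[\delta-\theta,\delta]$. On this event there is a $1$-contact at time $1$ with $v\ge1-\theta$. By \eqref{bridge}, uniformly on the event as $\theta\to0$,
\[
G\to\frac{k-1}k\delta+\frac{n-k}{n-k+1},\qquad w=x_1(2)-x_A\to f_k(\delta).
\]

For $n\ge6$ take $k=3$. Both limits exceed $1$, because $\delta>\kappa_3\ge3/(2n-4)$. For $n=4,5$ take $k=2$. Both limits again exceed $1$, because $\delta>2/(n-1)>\kappa_2$. Fix $\theta$ so small that $G>1$ and $w>1$ on the event. We have $x_1(2)-x_B\le\delta$, and $x_B-x_1(2)=G-w<1$ since $G\le2$. Thus at time $2$ the set $\V_2\cup\{1\}$ is a pack lying above the other $k-1$ agents. Lemma \ref{lem:escape} and the Markov property give the claim.

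For $n=3$ take $k=2$. Then $G\le1$ always, while $G\to(1+\delta)/2$ and $w\to1/3+7\delta/6>1$. For small $\theta$, \eqref{three} therefore applies with $b=1$. At time $3$ agent $1$ leads both other agents by at least
\[
\frac{G+w}6+\xi(3)\longrightarrow\frac{5+46\delta}{36}>1.
\]
So for small $\theta$ the set $\{1\}$ is a pack above the others, and Lemma \ref{lem:escape} applies again.
\end{proof}

\section{Stopping time of reaching $\phi$-consensus}\label{sec:time}

For uniform noise of strength at most $\epsilon/(2n)$, Theorem 5.1 of \cite{SCY} states that $\E T$ is infinite in the neutral case and bounds it in the oriented case. We determine the order of the tail in the first case. In the second we obtain a bound with the same leading term throughout the range of Theorem \ref{thm:oriented}(i).

\begin{thm}\label{thm:time}
\begin{enumerate}
\item[(i)] Let $\E\xi=0$ and $\delta\le\epsilon$. There are $c,C>0$, depending only on $n$ and the law of $\xi/\epsilon$, such that for all $t\ge1$,
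\begin{align*}
P\{T>t\}&\le C\big(1+d_\V(0)/\epsilon\big)t^{-1/2}&&\text{for every initial state},\\
P\{T>t\}&\ge c\,t^{-1/2}&&\text{for every divisive state}.
\end{align*}
For a divisive state and $a>0$, it follows that $\E T^a<\infty$ if and only if $a<1/2$.
\item[(ii)] Under the hypotheses of Theorem \ref{thm:oriented}(i), every divisive state satisfies
\[
\E T\le\frac n{\E\xi}\big(x_{N_c}^*-x_1^*+6(N_c-1)\delta\big)+4(N_c-1).
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) We use the rounds from the proof of Theorem \ref{thm:neutral}. The diameter grows by at most $1$ per step, so $d_\V(\rho)\le d_\V(\sigma)+K_*$. At the end $\sigma'$ of a wait, the agents outside $S$ lie in $[\min x(\rho),\max x(\rho)]$, and all of $S$ is within distance $2$ of one of them. Hence $d_\V(\sigma')\le d_\V(\rho)+4$, however long the wait was. In round $r$ we therefore have $d_\V(\rho)\le d_\V(0)+r(K_*+4)$.

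By \eqref{wait}, the length $\Lambda_r$ of round $r$ satisfies
\[
P\{J\ge r,\ \Lambda_r>s\}\le C_1r\big(1+d_\V(0)\big)s^{-1/2}P\{J\ge r\},\qquad s>0,
\]
where $C_1$ depends only on $n$ and the noise law. Since $T\le\sum_{r\le J}\Lambda_r$ and $\sum_r1/(2r^2)<1$,
\[
P\{T>t\}\le\sum_{r\ge1}P\Big\{J\ge r,\ \Lambda_r>\frac t{2r^2}\Big\}
\le\frac{\sqrt2\,C_1(1+d_\V(0))}{\sqrt t}\sum_{r\ge1}r^2P\{J\ge r\}.
\]
The last series is bounded by \eqref{rounds}.

For the lower bound we first push the lowest cluster away, as in \cite[Lemma 3.8]{SJYC}. Choose $\gamma>0$ with $P\{\xi\le-\gamma\}>0$ and an integer $M\ge n/\gamma$. By Lemma \ref{lem:walk}, with probability at least $c\,t^{-1/2}$ the first $M$ noise values are at most $-\gamma$ and $W_r\le W_M\le-n$ for $M\le r\le M+t$. On this event, \eqref{pack} shows that no member of $\V_1$ exceeds $x_1^*$ up to time $t$. Hence $T>t$.

(ii) Suppose stage $g<N_c$ begins at time $s$, and let $g'$ be the preceding stage, with $g'=0$ at the start. At the contact that ended stage $g'$, all opinions were at least $x_{g'+1}^*-1-\delta$. By Lemma \ref{lem:stage} at most four steps have passed since then, so $\bar x_{S_g}(s)\ge x_{g'+1}^*-1-5\delta$. This also holds for $g'=0$.

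By \eqref{pack}, the stage has ended once $W_t-W_s\ge n(x_{g+1}^*-x_{g'+1}^*+5\delta)$. The walk overshoots this level by at most $\delta$. By Wald's identity, the conditional expected length of the stage is at most
\[
\frac n{\E\xi}\big(x_{g+1}^*-x_{g'+1}^*+6\delta\big).
\]
Sum over the at most $N_c-1$ stages visited before stage $N_c$. The differences telescope, and each transition adds at most four steps.
\end{proof}

\section{Conclusions}\label{sec:concl}

With one noisy agent on the real line, the critical strength depends on whether the noise is biased. Neutral noise synchronizes every initial state exactly when its strength is at most $\epsilon$. For $n\ge12$, oriented noise synchronizes every divisive state exactly when its strength is at most $9\epsilon/(5n-6)$. In that range a bias makes the consensus time integrable, but any bias, however small, lowers the admissible strength by a factor of order $n$. We have not determined the exact oriented threshold for $3\le n\le11$.

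\appendix
\section{Proof of Lemma \ref{lem:push}}

Write $x(r)=Q_rx(r-1)+\xi(r)e_1$, where $Q_r$ is the stochastic matrix of the averaging step along the given trajectory. Then
\[
x_1(t)=\big(Q_t\cdots Q_{s+1}x(s)\big)_1+\sum_{r=s+1}^t\xi(r)\,(Q_t\cdots Q_{r+1})_{11}.
\]
The first term lies in $[\min x(s),\max x(s)]$. It remains to show that every coefficient $(Q_t\cdots Q_{r+1})_{11}$ is at least $n^{1-n}$. Bounds of this kind are known \cite{Lorenz}, and we include the short argument.

Apply $Q_{r+1},Q_{r+2},\dots$ successively to $e_1$. The diagonals are positive, so the support of the vector never shrinks. If it does not grow in some step, then by symmetry of the neighbor relation no member of the support has a neighbor outside it. In such a step the least positive entry does not decrease. In each of the at most $n-1$ other steps, the least positive entry decreases by a factor of at most $n$. \hfill$\Box$

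\section{Proof of Lemma \ref{lem:local}}

Let $[-\alpha,\beta]$ be the convex hull of the support of $\xi$, so that $0<\alpha,\beta\le1$. By reflection assume $\alpha\le\beta$. Put $\eta=\frac12\min\{\beta,n^{-2}\}$ and $\ell(t)=\min y(t)$. Call a time $t\ge1$ \emph{low} if $y_1(t)=\ell(t)$. This property is determined by $x(t-1)$. Consider the rule
\begin{equation}\label{rule}
\xi(t)\in[\beta-\eta,\beta]\ \text{ if $t$ is low},\qquad \xi(t)\in[-\alpha,-\alpha/2]\ \text{ otherwise}.
\end{equation}
Both intervals have probability at least some $q>0$. So \eqref{rule} holds for $1\le t\le K$ with probability at least $q^K$. Suppose that it does and that $T>K$. It suffices to bound $K$ in terms of $D,n,\alpha,\beta$.

\emph{Step 1: the maximum does not increase up to time $K$.} This is clear when $\xi(t)<0$. At a low time $t$, all opinions are at least $\ell(t)$, and $x_1(t)\le\ell(t)+1$. Since the diameter exceeds $1$, agent $1$ is not highest, so $\max x(t)\le\max x(t-1)$. With $M=\max x(0)$, we thus have $\ell(t)\le M$ for $t\le K+1$. Also $\ell(1)\ge M-D$.

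\emph{Step 2: if $t$ is not low, then $y_1(t)\ge\ell(t)+n^{-2}$.} Translate so that $\min x(t-1)=0$. Then $\ell(t)$ is the mean of the opinions in $[0,1]$ at time $t-1$, so $\ell(t)\le1-1/n$. Agent $1$ has a neighbor, possibly itself, with opinion above $1$. Otherwise its neighbors would be exactly the agents in $[0,1]$, and $t$ would be low.

The neighbors of agent $1$ in $[0,1]$, if any, are obtained from the agents in $[0,1]$ by discarding those below $x_1(t-1)-1$. Their mean is therefore at least $\ell(t)$. Its other neighbors exceed $\ell(t)+1/n$ and have total weight at least $1/n$. This proves the claim.

\emph{Step 3: progress of the minimum.} Starting at time $1$, divide time into consecutive moves. A move beginning at $t$ has one of three types.

(a) \emph{$t$ is low.} The move lasts one step. All opinions in $x(t)$ are at least $\ell(t)$, and $\ell(t)+\eta\le x_1(t)\le\ell(t)+1$. So agent $1$ is a neighbor of the lowest agent, and $\ell(t+1)\ge\ell(t)+\eta/n$.

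(b) \emph{$t$ is not low and $x_1(t)\ge\ell(t)$.} The move lasts one step, and $\ell(t+1)\ge\ell(t)$.

(c) \emph{$t$ is not low and $x_1(t)<\ell(t)$.} The move lasts two steps, provided $t<K$. Translate so that $\ell(t)=0$, and write $x_1(t)=-s$. By Step 2, $0<s\le\alpha-n^{-2}$. Agent $1$ is lowest in $x(t)$, so $t+1$ is low.

Let $k=|\N_1(x(t))|$. Only agent $1$ has a negative opinion at time $t$. Hence $y_i(t+1)\ge-s/k$ for its $k$ neighbors, and $y_i(t+1)\ge0$ for all other agents. For every set $U$ containing agent $1$, it follows that
\[
\sum_{i\in U}x_i(t+1)\ge-s+\xi(t+1)\ge n^{-2}-\alpha+\beta-\eta\ge\eta.
\]
As in (a), the neighbor set of the lowest agent of $x(t+1)$ contains agent $1$. Therefore $\ell(t+2)\ge\ell(t)+\eta/n$.

\emph{Step 4: counting moves.} The values of $\ell$ at the beginnings of moves are nondecreasing and lie in $[M-D,M]$. So at most $nD/\eta$ moves of types (a) and (c) are completed by time $K$. At the last time $t$ of a run of $r$ consecutive moves of type (b), Lemma \ref{lem:push} and Step 1 give
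\[
M-D\le\ell(t)\le x_1(t)\le M-r\alpha n^{1-n}/2.
\]
Thus $r\le2Dn^{n-1}/\alpha$. Allowing for one unfinished move, we obtain
\[
K\le\Big(\frac{nD}\eta+1\Big)\Big(\frac{2Dn^{n-1}}\alpha+2\Big).
\]
All these estimates remain valid with fewer than $n$ agents. Take $K(D)$ to be an integer exceeding this bound, and $p(D)=q^{K(D)}$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:escape}}

Since $W_t\to\infty$ a.s., there is $L>0$ with $P\{\inf_tW_t\ge-L\}>0$. Choose an integer $M$ with $M\,\E\xi\ge L+n$. With positive probability, the first $M$ noise values are at least $\E\xi$ and $W_t-W_M\ge-L$ for all $t\ge M$. On this event,
\[
\frac{W_{t-1}}{|S|}+\min\{\xi(t),0\}\ge0\qquad\text{for all }t\ge1.
\]
By \eqref{pack} and induction, no member of $S$ lies below $\bar x_S(0)$ at any time $t\ge1$, the other agents never exceed their initial maximum, and $S$ remains a pack. Then \eqref{pack} gives $\bar x_S(t)\to\infty$, so $d_\V(t)\to\infty$. \hfill$\Box$

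\end{document}
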